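\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Property}
\newtheorem{Assump}{Assumption}

\begin{document}

\title{A SHORT PROOF OF THE LINEAR CONVERGENCE THEOREM FOR NORMALIZED EXTRAPUSH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we prove the linear convergence theorem of Zeng and Yin \cite{ZY} for \emph{Normalized ExtraPush} with one application of the arithmetic--geometric mean inequality. The proof shows that the theorem is \emph{vacuous}: its step size condition is never satisfied, whatever the network and the objective.

We therefore also prove its contraction inequality directly, from a one-step identity. This recovers the original bound without using the inconsistency of the hypotheses. It also gives the same inequality for all step sizes below an explicit bound, with no restriction on the condition number, provided that an asymmetry constant of the mixing matrix is less than $1$. This threshold cannot be raised.
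\end{abstract}

\section{Introduction}

Let $n\ge2$ agents communicate over a strongly connected directed network in order to solve
\begin{equation}\label{Eq:Problem}
\mathop{\mathrm{minimize}}_{x\in\mathbf{R}^p}\ f(x)\triangleq\sum_{i=1}^n f_i(x),
\end{equation}
where the convex differentiable function $f_i$ is private to agent $i$.

For an \emph{undirected} network and a smooth, strongly convex objective, the algorithm Extra \cite{Extra} solves \eqref{Eq:Problem} at a linear rate with a fixed step size. Sharper analyses appear in \cite{LiLin,LiYan}. For a \emph{directed} network, Xi and Khan \cite{XK} and Zeng and Yin \cite{ZY} combined Extra with the push-sum protocol. The main result of the latter paper, \cite[Theorem 4]{ZY}, states that Normalized ExtraPush contracts a certain seminorm of the error when the step size lies in an explicit interval. Its proof passes through three lemmas, a pair of matrix inequalities, and a system of five conditions on the parameters. Zeng, He and Wang \cite{ZHW} extended that argument to composite objectives. We know of no simpler proof in the literature.

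It is known that such step size intervals can be empty for \emph{some} problems \cite{XK,NOS}. The work closest to ours is that of Yuan, Ying, Zhao and Sayed \cite{YYZS}. They pointed out that the intervals had not been shown to be nonempty, and gave an example on which the iteration diverges for every step size. We observe that the interval in \cite{ZY} is empty for \emph{every} problem, because it requires the strong convexity constant to exceed the Lipschitz constant. This observation, which we have not seen elsewhere, proves the theorem as stated in a few lines.

A proof of this kind says nothing about the algorithm, so we also establish the conclusion of the theorem under hypotheses that can be met. Specifically, we expand the decrease of the error over one step and add a multiple of the iteration to it. Adding the iteration once gives the estimate of \cite{ZY}. Adding it twice, as in the analysis of Extra, cancels the symmetric parts of the matrices. A single skew-symmetric term remains, and we control it by an asymmetry constant of the network.

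Section 2 fixes the setting. Section 3 states and proves the theorem of Zeng and Yin. Section 4 contains the direct analysis. Section 5 shows by examples that the new hypothesis can be met and cannot be dropped, and Section 6 concludes.

\textbf{Notation:} We write $\mathbf{I}_n$ for the identity matrix, $\mathbf{1}_n$ for the all-ones vector, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For a square matrix $G$, symmetric or not, $\|X\|_G^2\triangleq\langle X,GX\rangle$. The symbols $\lambda_{\max}$, $\lambda_{\min}$ and $\tilde\lambda_{\min}$ stand for the largest, the smallest, and the smallest nonzero eigenvalue.

\section{Problem Reformulation}

\subsection{Network}

The mixing matrix $A\in\mathbf{R}^{n\times n}$ is column stochastic. Its entry $A_{ij}$ is positive if $i=j$ or if there is an arc from $j$ to $i$, and is zero otherwise.

\begin{Assump}\label{A1}
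Every node can be reached from every other node along a directed path.
\end{Assump}

By the Perron--Frobenius theorem, the null space of $\mathbf{I}_n-A$ is spanned by a positive vector $\phi$ with $\mathbf{1}_n^T\phi=1$. The range of $\mathbf{I}_n-A$ is then $\mathbf{1}_n^\perp$. Let
\[
D\triangleq n\,\mathbf{diag}(\phi),\qquad \bar A\triangleq\frac{\mathbf{I}_n+A}{2},\qquad N\triangleq D^{-1}\bar A,\qquad M\triangleq D^{-1}(\bar A-A).
\]
Since $\bar A-A=\mathbf{I}_n-\bar A$, we have
\begin{equation}\label{Eq:Sum}
N+M=D^{-1}.
\end{equation}

\subsection{Normalized ExtraPush in the Matrix Notation}

The $i$th row of $\mathbf{x}\in\mathbf{R}^{n\times p}$ is the copy $x_{(i)}^T$ held by agent $i$, and the $i$th row of $\nabla\mathbf{f}(\mathbf{x})$ is $\nabla f_i(x_{(i)})^T$. Given a step size $\alpha>0$ and any $\mathbf{z}^0\in\mathbf{R}^{n\times p}$, Normalized ExtraPush generates $\mathbf{x}^t=D^{-1}\mathbf{z}^t$ from $\mathbf{z}^1=A\mathbf{z}^0-\alpha\nabla\mathbf{f}(\mathbf{x}^0)$ and
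\begin{equation}\label{Eq:Alg}
\mathbf{z}^{t+1}=(A+\mathbf{I}_n)\mathbf{z}^t-\bar A\mathbf{z}^{t-1}-\alpha\big(\nabla\mathbf{f}(\mathbf{x}^t)-\nabla\mathbf{f}(\mathbf{x}^{t-1})\big),\qquad t\ge1.
\end{equation}

\section{Convergence of Normalized ExtraPush}

This section treats the theorem as it appears in \cite{ZY}. Its remaining assumptions are the following.

\begin{Assump}\label{A2}
{\bf (existence of solution)} Problem \eqref{Eq:Problem} has a minimizer $x^*$.
\end{Assump}

\begin{Assump}\label{A3}
There are constants $L_i,S_i>0$ such that, for all $i$ and all $x,y\in\mathbf{R}^p$,
\begin{enumerate}
\item[(i)] {\bf (Lipschitz differentiability)} $\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i\|x-y\|$;
\item[(ii)] {\bf (quasi-strong convexity)} $\langle\nabla f_i(x)-\nabla f_i(x^*),x-x^*\rangle\ge S_i\|x-x^*\|^2$.
\end{enumerate}
\end{Assump}

\begin{Assump}\label{A4}
{\bf (positive definiteness)} $\nu\triangleq\lambda_{\min}\big(\frac{N+N^T}{2}\big)>0$.
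\end{Assump}

Let $\mathbf{x}^*=\mathbf{1}_n(x^*)^T$, $\mathbf{z}^*=D\mathbf{x}^*$ and $\mathbf{u}^t=\sum_{k=0}^t\mathbf{z}^k$. Choose any $\mathbf{u}^*$ with $(\bar A-A)\mathbf{u}^*=-\alpha\nabla\mathbf{f}(\mathbf{x}^*)$; one exists because $\mathbf{1}_n^T\nabla\mathbf{f}(\mathbf{x}^*)=0$. The error is measured by
\[
V_t\triangleq\|\mathbf{z}^t-\mathbf{z}^*\|_N^2+\|\mathbf{u}^t-\mathbf{u}^*\|_M^2,
\]
which is the quantity $\|\mathbf{v}^t-\mathbf{v}^*\|_G^2$ of \cite{ZY}. The statement involves the constants
\begin{gather*}
\bar L=\frac{\max_iL_i}{\min_iD_{ii}^2},\qquad
\bar\mu=\frac{\min_iS_i}{\max_iD_{ii}^2},\qquad
\beta=\sqrt{\lambda_{\max}(N^TN)},\\
c_1=\frac{\lambda_{\max}(MM^T)}{\tilde\lambda_{\min}(M^TM)},\qquad
c_2=\frac{\lambda_{\max}(\frac{M+M^T}{2})}{\tilde\lambda_{\min}(M^TM)},\qquad
c_3=(1+3c_1)\beta^2,
\end{gather*}
and, for parameters $\eta,\sigma>0$,
\begin{align*}
\Delta_1&=\Big(\bar\mu-\frac\eta2\Big)^2-6c_1\bar L^2,
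&\Delta_2&=\frac{\bar L^4}{4\eta^2}-3c_1\bar L^2\sigma(c_3\sigma-2\nu),\\
P_1&=-\frac1\sigma+\Big(\bar\mu-\frac\eta2\Big)\alpha-\frac32c_1\bar L^2\sigma\alpha^2,
&P_2&=\nu-\frac{c_3\sigma}{2}-\frac{\bar L^2\alpha}{2\eta}-\frac32c_1\bar L^2\sigma\alpha^2,\\
Q_1&=\lambda_{\max}\Big(\frac{N+N^T}{2}\Big)+3c_2\alpha^2\bar L^2,
&Q_2&=3c_2(\beta^2+\alpha^2\bar L^2).
\end{align*}

\begin{Thm}[{\cite[Theorem 4]{ZY}}]\label{Thm:ZY}
Let Assumptions \ref{A1}--\ref{A4} hold, and suppose that $\alpha,\eta,\sigma>0$ satisfy
\begin{equation}\label{Eq:Step}
\frac{\bar\mu-\frac\eta2-\sqrt{\Delta_1}}{3c_1\bar L^2\sigma}<\alpha<
\min\Bigg\{\frac{\bar\mu-\frac\eta2+\sqrt{\Delta_1}}{3c_1\bar L^2\sigma},\
\frac{-\frac{\bar L^2}{2\eta}+\sqrt{\Delta_2}}{3c_1\bar L^2\sigma}\Bigg\}.
\end{equation}
Then $\min\{P_1/Q_1,P_2/Q_2\}>0$, and every $\delta$ with $0<\delta\le\min\{P_1/Q_1,P_2/Q_2\}$ satisfies
\begin{equation}\label{Eq:Contraction}
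V_t\ge(1+\delta)V_{t+1},\qquad t=0,1,\ldots.
\end{equation}
\end{Thm}

In \cite{ZY}, the positive parameters $\eta$ and $\sigma$ are further restricted by conditions (5.25) and (5.26) of that paper. We do not need these restrictions.

\begin{proof}
As a function of $\alpha$, $P_1$ is a concave quadratic with discriminant $\Delta_1$. Condition \eqref{Eq:Step} places $\alpha$ strictly between its roots, so $P_1>0$.

On the other hand, Assumption \ref{A3} and the Cauchy--Schwarz inequality give $S_i\le L_i$, and thus $\bar\mu\le\bar L$. Also $c_1\ge1$, since $MM^T$ and $M^TM$ have the same eigenvalues. By the arithmetic--geometric mean inequality,
\[
\frac1\sigma+\frac32c_1\bar L^2\sigma\alpha^2\ \ge\ \sqrt{6c_1}\,\bar L\alpha\ >\ \bar\mu\alpha,
\]
so $P_1<0$. Hence \eqref{Eq:Step} is never satisfied, and the theorem holds vacuously.
\end{proof}

The proof gives $P_1<0$ for all positive $\alpha,\eta,\sigma$. The range of $\delta$ in Theorem \ref{Thm:ZY} is therefore empty as well, and changing \eqref{Eq:Step} alone would not help.

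\section{Convergence under Satisfiable Conditions}

In this section, we prove \eqref{Eq:Contraction} directly. We start with a property of $M$. Its positivity assertion is that of Chung's directed Laplacian \cite{Chung}, which is also used in \cite{XK,ZY}.

\begin{Prop}\label{Prop:M}
Under Assumption \ref{A1}:
\begin{enumerate}
\item[(i)] $M\phi=M^T\phi=0$, and $\|y\|_M^2>0$ for every $y\in\mathbf{R}^n$ that is not a multiple of $\phi$;
\item[(ii)] $\|M^T\mathbf{q}\|^2\le c_1\|M\mathbf{q}\|^2$ and $\|\mathbf{q}\|_M^2\le c_2\|M\mathbf{q}\|^2$ for every $\mathbf{q}\in\mathbf{R}^{n\times p}$.
\end{enumerate}
\end{Prop}

\begin{proof}
The equalities in (i) restate $A\phi=\phi$ and $A^T\mathbf{1}_n=\mathbf{1}_n$. The $i$th row and the $i$th column of $AD$ both sum to $D_{ii}$, so
\[
\|Dx\|_M^2=\frac12x^T(D-AD)x=\frac14\sum_{i,j}(AD)_{ij}(x_i-x_j)^2,
\]
which is positive unless $x$ is constant. By (i), neither side of the inequalities in (ii) changes when the columns of $\mathbf{q}$ are projected onto $\phi^\perp$. After this projection, $\|\mathbf{q}\|^2\le\|M\mathbf{q}\|^2/\tilde\lambda_{\min}(M^TM)$, and (ii) follows.
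\end{proof}

Define the \emph{asymmetry constant} $\rho$ as the least nonnegative number such that
\begin{equation}\label{Eq:Rho}
|\langle y,(M-M^T)h\rangle|\le2\rho\,\|y\|_M\,\|DMh\|_N\qquad\text{for all }y,h\in\mathbf{R}^n.
\end{equation}
It is finite under Assumptions \ref{A1} and \ref{A4}: adding multiples of $\phi$ to $y$ and $h$ changes neither side, and the two factors on the right are norms on $\phi^\perp$. By the Cauchy--Schwarz inequality over the columns, \eqref{Eq:Rho} extends to $n\times p$ matrices.

\begin{Thm}\label{Thm:New}
Let Assumptions \ref{A1}--\ref{A4} hold, suppose that $\rho<1$, and let $\tau\triangleq(1-\rho)\nu$. For every step size $0<\alpha<\tau/\bar L$, inequality \eqref{Eq:Contraction} holds with
\[
\delta=\min\Big\{\frac{\alpha\bar\mu}{Q_1},\ \frac{\tau-\alpha\bar L}{Q_2}\Big\}>0.
\]
\end{Thm}

In particular, $\nu\|\mathbf{z}^t-\mathbf{z}^*\|^2\le V_t\le(1+\delta)^{-t}V_0$, so $\mathbf{x}^t$ converges linearly to $\mathbf{x}^*$. There are no tunable parameters, and the step size may be arbitrarily small. The constant $\rho$ depends only on $A$. It vanishes exactly when $AD$ is symmetric, which is the local balance condition of \cite{YYZS}. For symmetric $A$, linear convergence with step sizes of order $1/\bar L$ is already known \cite{LiLin,LiYan}.

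One lemma is needed. Its relations \eqref{Eq:Iter} and \eqref{Eq:Mq} also occur in \cite{ZY}, and we prove them here.

\begin{Lemm}\label{Lemm:Step}
Let Assumptions \ref{A1}--\ref{A4} hold. Fix $t\ge0$, and let
\[
\mathbf{e}=\mathbf{z}^{t+1}-\mathbf{z}^*,\quad
\mathbf{d}=\mathbf{z}^{t+1}-\mathbf{z}^t,\quad
\mathbf{q}=\mathbf{u}^{t+1}-\mathbf{u}^*,\quad
\mathbf{g}=\nabla F(\mathbf{z}^t)-\nabla F(\mathbf{z}^*),
\]
where $F(\mathbf{z})\triangleq\sum_if_i(z_{(i)}/D_{ii})$. Then
\begin{align}
&N\mathbf{d}+M\mathbf{q}+\alpha\mathbf{g}=0,\label{Eq:Iter}\\
&V_t-V_{t+1}=\|\mathbf{d}\|_N^2+\|\mathbf{e}\|_M^2-\langle\mathbf{e},(N+N^T)\mathbf{d}+(M+M^T)\mathbf{q}\rangle,\label{Eq:Identity}\\
&\|M\mathbf{q}\|^2\le3\alpha^2\bar L^2\|\mathbf{e}\|^2+3(\beta^2+\alpha^2\bar L^2)\|\mathbf{d}\|^2,\label{Eq:Mq}\\
&V_{t+1}\le Q_1\|\mathbf{e}\|^2+Q_2\|\mathbf{d}\|^2.\label{Eq:Upper}
\end{align}
\end{Lemm}

\begin{proof}
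We have $\nabla F(\mathbf{z})=D^{-1}\nabla\mathbf{f}(D^{-1}\mathbf{z})$. By Assumption \ref{A3}, $\nabla F$ is $\bar L$-Lipschitz and
\begin{equation}\label{Eq:Strong}
\langle\nabla F(\mathbf{z})-\nabla F(\mathbf{z}^*),\mathbf{z}-\mathbf{z}^*\rangle\ge\bar\mu\|\mathbf{z}-\mathbf{z}^*\|^2\qquad\text{for all }\mathbf{z}.
\end{equation}
Summing \eqref{Eq:Alg} together with the initial step gives $\mathbf{z}^{t+1}=\bar A\mathbf{z}^t-(\bar A-A)\mathbf{u}^t-\alpha\nabla\mathbf{f}(\mathbf{x}^t)$. By \eqref{Eq:Sum}, this is equivalent to $N\mathbf{d}+M\mathbf{u}^{t+1}+\alpha\nabla F(\mathbf{z}^t)=0$. Subtracting $M\mathbf{u}^*+\alpha\nabla F(\mathbf{z}^*)=0$ yields \eqref{Eq:Iter}.

Next, $\mathbf{u}^t-\mathbf{u}^*=\mathbf{q}-\mathbf{e}-\mathbf{z}^*$, and the columns of $\mathbf{z}^*$ are multiples of $\phi$. By Property \ref{Prop:M}(i), $V_t=\|\mathbf{e}-\mathbf{d}\|_N^2+\|\mathbf{q}-\mathbf{e}\|_M^2$, while $V_{t+1}=\|\mathbf{e}\|_N^2+\|\mathbf{q}\|_M^2$. Expanding gives \eqref{Eq:Identity}.

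Finally, \eqref{Eq:Iter} gives $\|M\mathbf{q}\|\le\beta\|\mathbf{d}\|+\alpha\bar L\|\mathbf{e}\|+\alpha\bar L\|\mathbf{d}\|$. This implies \eqref{Eq:Mq}, and Property \ref{Prop:M}(ii) then gives \eqref{Eq:Upper}.
\end{proof}

\begin{proof}[Proof (for Theorem \ref{Thm:New})]
Add $2\langle\mathbf{e},N\mathbf{d}+M\mathbf{q}+\alpha\mathbf{g}\rangle=0$ to \eqref{Eq:Identity}. Since $N-N^T=-(M-M^T)$ by \eqref{Eq:Sum}, we obtain
\begin{equation}\label{Eq:Skew}
V_t-V_{t+1}=\|\mathbf{d}\|_N^2+\|\mathbf{e}\|_M^2+\langle\mathbf{e},(M-M^T)(\mathbf{q}-\mathbf{d})\rangle+2\alpha\langle\mathbf{e},\mathbf{g}\rangle.
\end{equation}

\textit{Step 1: the skew-symmetric term.} By \eqref{Eq:Iter} and \eqref{Eq:Sum}, $DM(\mathbf{q}-\mathbf{d})=-\mathbf{d}-\alpha D\mathbf{g}$. By \eqref{Eq:Sum} and Property \ref{Prop:M}(i), $\nu\mathbf{I}_n\preceq\frac{N+N^T}{2}\preceq D^{-1}$, so $\|D\mathbf{g}\|_N^2\le\langle\mathbf{g},D\mathbf{g}\rangle\le\|\mathbf{g}\|^2/\nu$. Hence \eqref{Eq:Rho} gives
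\begin{align*}
|\langle\mathbf{e},(M-M^T)(\mathbf{q}-\mathbf{d})\rangle|
&\le2\rho\|\mathbf{e}\|_M\|\mathbf{d}\|_N+\frac{2\alpha}{\sqrt\nu}\|\mathbf{e}\|_M\|\mathbf{g}\|\\
&\le\rho\big(\|\mathbf{e}\|_M^2+\|\mathbf{d}\|_N^2\big)+(1-\rho)\|\mathbf{e}\|_M^2+\frac{\alpha^2}{\tau}\|\mathbf{g}\|^2.
\end{align*}

\textit{Step 2: the gradient term.} Let $B(\mathbf{y},\mathbf{z})\triangleq F(\mathbf{y})-F(\mathbf{z})-\langle\nabla F(\mathbf{z}),\mathbf{y}-\mathbf{z}\rangle$. Every convex function $F$ with an $\bar L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nesterov}
\[
\frac{1}{\bar L}\|\nabla F(\mathbf{y})-\nabla F(\mathbf{z})\|^2\le2B(\mathbf{y},\mathbf{z})\le\bar L\|\mathbf{y}-\mathbf{z}\|^2.
\]
Integrating \eqref{Eq:Strong} along the segment from $\mathbf{z}^*$ to $\mathbf{z}^{t+1}$ gives $2B(\mathbf{z}^{t+1},\mathbf{z}^*)\ge\bar\mu\|\mathbf{e}\|^2$. Expanding the definition of $B$ (the three-point identity of \cite{CT}), we get
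\begin{align*}
2\langle\mathbf{e},\mathbf{g}\rangle
&=2B(\mathbf{z}^{t+1},\mathbf{z}^*)+2B(\mathbf{z}^*,\mathbf{z}^t)-2B(\mathbf{z}^{t+1},\mathbf{z}^t)\\
&\ge\bar\mu\|\mathbf{e}\|^2+\frac{1}{\bar L}\|\mathbf{g}\|^2-\bar L\|\mathbf{d}\|^2.
\end{align*}

Insert both bounds in \eqref{Eq:Skew}. The coefficient $\alpha/\bar L-\alpha^2/\tau$ of $\|\mathbf{g}\|^2$ is positive, so
\[
V_t-V_{t+1}\ge\alpha\bar\mu\|\mathbf{e}\|^2+(\tau-\alpha\bar L)\|\mathbf{d}\|^2.
\]
By \eqref{Eq:Upper}, the right-hand side is at least $\delta V_{t+1}$.
\end{proof}

Lemma \ref{Lemm:Step} also yields Theorem \ref{Thm:ZY}, with its exact constants, by an argument that never compares $\bar\mu$ with $\bar L$. The estimates below are those of \cite{ZY}, reduced to scalars.

\begin{proof}[Second proof (for Theorem \ref{Thm:ZY})]
Condition \eqref{Eq:Step} places $\alpha$ between the roots of $P_1$ and below the larger root of $P_2$, whose smaller root is negative. Thus $P_1,P_2>0$. Let $a=\|\mathbf{e}\|$, $b=\|\mathbf{d}\|$ and $r=\|M\mathbf{q}\|$. By \eqref{Eq:Strong} at $\mathbf{z}^{t+1}$ and Lipschitz continuity, $\langle\mathbf{e},\mathbf{g}\rangle\ge\bar\mu a^2-\bar Lab$. Adding $\langle\mathbf{e},N\mathbf{d}+M\mathbf{q}+\alpha\mathbf{g}\rangle=0$ to \eqref{Eq:Identity} only once, we obtain
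\begin{align*}
V_t-V_{t+1}
&=\|\mathbf{d}\|_N^2+\|\mathbf{e}\|_M^2+\langle\mathbf{e},\alpha\mathbf{g}-N^T\mathbf{d}-M^T\mathbf{q}\rangle\\
&\ge\nu b^2+\alpha\bar\mu a^2-\alpha\bar Lab-\beta ab-\sqrt{c_1}\,ar\\
&\ge\Big(\alpha\bar\mu-\frac{\alpha\eta}{2}-\frac1\sigma\Big)a^2+\Big(\nu-\frac{\alpha\bar L^2}{2\eta}-\frac{\sigma\beta^2}{2}\Big)b^2-\frac{\sigma c_1}{2}r^2\\
&\ge P_1a^2+P_2b^2\ \ge\ \delta V_{t+1}.
\end{align*}
The four inequalities use, in order, Property \ref{Prop:M}, the arithmetic--geometric mean inequality on each product, \eqref{Eq:Mq}, and \eqref{Eq:Upper}.
\end{proof}

\section{Examples}

The first two examples have $n=4$, $D=\mathbf{I}_4$, and equal outgoing weights at each node. Let $C$ be the cyclic shift, $(Cy)_i=y_{i-1}$, and let $\Pi$ be the plane of vectors $(y_1,y_2,-y_1,-y_2)^T$. Both $\Pi$ and $\Pi^\perp$ are invariant under $C$ and $C^T$. On $\Pi$, the matrix $C$ is a rotation by a right angle. On $\Pi^\perp$, it is symmetric with eigenvalues $\pm1$.

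\subsection{A Directed Network Covered by Theorem \ref{Thm:New}}

Let $A=\frac13(\mathbf{I}_4+C+C^2)$, so that node $i$ sends to node $i+1$ but does not receive from it. On $\Pi^\perp$, the matrix $M-M^T$ vanishes and $N$ is symmetric with eigenvalues $1$ and $\frac23$. On $\Pi$, we have $A=\frac13C$ and $M-M^T=-\frac13C$, and
\[
\|y\|_M^2=\|y\|_N^2=\tfrac12\|y\|^2,\qquad\|Mh\|_N^2=\tfrac{5}{36}\|h\|^2.
\]
Therefore $\nu=\frac12$ and $\rho=\sqrt{2/5}$. Theorem \ref{Thm:New} applies to every objective satisfying Assumptions \ref{A2} and \ref{A3}, for all $0<\alpha\le0.18/\max_iL_i$.

\subsection{A Network on Which No Step Size Gives Contraction}

In the remaining examples, $p=1$ and
\begin{equation}\label{Eq:Quad}
f_i(x)=\tfrac12(x+\gamma_i)^2,\qquad\mathbf{1}_n^T\gamma=0,
\end{equation}
so that $x^*=0$ and $L_i=S_i=1$.

Let $A=\frac12(\mathbf{I}_4+C)$, the directed cycle. Then $N=\frac14(3\mathbf{I}_4+C)$ and $M=\frac14(\mathbf{I}_4-C)$, and Assumptions \ref{A1}--\ref{A4} hold. Take $\gamma=(1,-1,-1,1)^T$, $\mathbf{u}^*=-\alpha(4,0,-4,0)^T$ and $\mathbf{z}^0=0$. Then $\mathbf{z}^1=-\alpha\gamma$ and $\mathbf{u}^1-\mathbf{u}^*=\alpha(3,1,-3,-1)^T$. All these vectors lie in $\Pi$, where $\|y\|_N^2=\frac34\|y\|^2$ and $\|y\|_M^2=\frac14\|y\|^2$. Thus
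\[
V_0=8\alpha^2,\qquad V_1=3\alpha^2+5\alpha^2=V_0,
\]
and \eqref{Eq:Contraction} fails for all $\alpha,\delta>0$, although $\bar\mu=\bar L$. Hence Assumptions \ref{A1}--\ref{A4} do not guarantee any step size for which \eqref{Eq:Contraction} holds, even for perfectly conditioned objectives.

\subsection{Sharpness of the Threshold}

Let $A$ be any mixing matrix satisfying Assumptions \ref{A1} and \ref{A4} with $\rho>1$. Choose $y,h\in\mathbf{R}^n$ with
\[
\|y\|_M=\|DMh\|_N=1,\qquad\langle y,(M-M^T)h\rangle<-2.
\]
Take $\mathbf{z}^0=y+DMh$ and $\mathbf{u}^*=2\mathbf{z}^0-h$, and let $\gamma=-DM\mathbf{u}^*/\alpha$ in \eqref{Eq:Quad}. Then $\mathbf{z}^1=y-\alpha D^{-1}\mathbf{z}^0$. At $t=0$, we have $\mathbf{q}-\mathbf{d}=h$ and $\mathbf{g}=D^{-2}\mathbf{z}^0$, while $\mathbf{e}\to y$ and $\mathbf{d}\to-DMh$ as $\alpha\to0$. Identity \eqref{Eq:Skew}, which holds for any $\rho$, gives
\[
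V_0-V_1\to2+\langle y,(M-M^T)h\rangle<0.
\]
So on \emph{every} network with $\rho>1$, each sufficiently small step size violates \eqref{Eq:Contraction} for some problem \eqref{Eq:Quad} and some starting point.

\section{Conclusion}

The linear convergence theorem for Normalized ExtraPush follows from $\bar\mu\le\bar L$ and $c_1\ge1$, which make its hypotheses inconsistent. Its contraction inequality does hold for all small step sizes when $\rho<1$, and this is false when $\rho>1$. We have not treated the case $\rho=1$. Our negative examples concern the decrease of $V_t$ at each step, and they do not rule out convergence of the iterates on those networks.

\end{document}
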